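# The Number of Observations Lost by Not Normalizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical localization estimates a discrete model efficiently without its normalization constant, but the guarantee is for a fixed sample space. We ask how many observations a polynomial-time estimator must lose when the dimension grows. For Boltzmann machines with $d$ units and one unknown bias, the loss can be kept below $d^{2-\varepsilon}$ by polynomial-size circuits if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. It can be made to vanish in polynomial time if and only if $\mathsf{NP}=\mathsf{RP}$. The exponent is sharp in the following sense. If $\Sigma_2^p$ is easy on average, a generalized empirical localization loses only $O(L)$ observations on every well-conditioned model described by $L$ bits, which is $O(d^2\log d)$ here. Thus, if NP is hard in the worst case and $\Sigma_2^p$ is easy on average, the attainable efficiency jumps from zero to one at sample size $d^2$.

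**Keywords:** Unnormalized model · Deficiency · Empirical localization · Average-case complexity

## 1 Introduction

This paper concerns the statistical price of estimating a discrete model without computing its normalization constant. The maximum likelihood estimator (MLE) and the Bayes estimator both depend on that constant. For the Boltzmann machine on $\{0,1\}^d$,

$$\frac{\exp\big(\sum_{i\le j}J_{ij}x_ix_j\big)}{\sum_{y}\exp\big(\sum_{i\le j}J_{ij}y_iy_j\big)},\tag{1}$$

even approximating it is NP-hard. An estimator, however, also receives examples drawn from the model, and these may make the computation unnecessary.

Many methods use this possibility, among them pseudo-likelihood [2], contrastive divergence [10], noise-contrastive estimation [9] and the estimator of [21]. Comparisons with the Cramér–Rao bound are available under mixing or isoperimetric conditions [6,16]. Takenouchi and Kanamori [26] localize the model to the observed points and attain the bound itself. Takenouchi [24], which is our starting point, extends the construction to quasi-arithmetic means, and [25,27] give further extensions. These results fix the sample space and let the sample size $n$ grow. The experiments in [24] show that estimators with the same limiting variance can need quite different sample sizes to match the MLE.

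On the negative side, [4,18] prove that recovering parameters from sufficient statistics is hard, and [19] proves that evaluating the likelihood and its gradient is hard. These results do not constrain an estimator that uses the examples in another way. Risteski and Vuong [20] give the algorithm both the model and the examples, but their task is generation and their assumption is cryptographic.

We study the *deficiency* [13], the number of observations that an estimator loses relative to the best one. Our results are as follows.

- For Boltzmann machines, at any polynomial sample size $n\ge d$, deficiency $d^{2-\varepsilon}$ is attainable by polynomial-size circuits if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 2).
- Vanishing deficiency, a form of second-order efficiency, is attainable in polynomial time if and only if $\mathsf{NP}=\mathsf{RP}$ (Theorem 3).
- If $\Sigma_2^p$ is easy on average, deficiency $O(d^2\log d)$ is attainable in polynomial time once $n$ exceeds that order. More generally, the deficiency is linear in the description length of the model (Theorem 1).

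The lower bounds cover all estimators of the stated complexity and use only worst-case assumptions. The upper bound shows how far those assumptions reach. Replacing $2-\varepsilon$ by $2+\varepsilon$ in Theorem 2 would derive average-case hardness of $\Sigma_2^p$ from worst-case hardness of NP, a version of the open problem of excluding Heuristica [12,14].

## 2 Settings

Let $\mathcal X=\{0,1\}^d$ and write $\langle f\rangle=\sum_{x\in\mathcal X}f(x)$. We consider the model

$$q_\theta(x)=2^{\psi(x)}\exp\big(\theta^T\phi(x)\big),\qquad Z_\theta=\langle q_\theta\rangle,\qquad \bar q_\theta=q_\theta/Z_\theta .\tag{2}$$

Here $\theta$ lies in the Euclidean unit ball $\Theta\subset\mathbb R^k$ and $|\phi(x)|\le1$. In particular $\bar q_\theta\le e^4\bar q_{\theta'}$ for all $\theta,\theta'\in\Theta$. Put $\mu(\theta)=\langle\bar q_\theta\phi\rangle$. Let $\lambda\in(0,1]$ be the minimum over $\Theta$ of the smallest eigenvalue of the Fisher information matrix $\mathrm{Cov}_{\bar q_\theta}(\phi)$.

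A *class* of models is given by one polynomial-time algorithm. From a description $a\in\{0,1\}^L$ it computes $d,k\le L$, and from $(a,x)$ it computes the rational values $\psi(x)\in[-2^L,2^L]$ and $\phi(x)$. The letters $c,C$ denote positive constants that may change between occurrences.

*Example 1.* Let $\psi(x)=\sum_{i\le j}W_{ij}x_ix_j$ with known integers $|W_{ij}|\le d^3$, and let $k=1$ and $\phi(x)=x_1$. This is (1) with one unknown bias, and $L$ has order $d^2\log d$. We call it a *regular Boltzmann machine* if $\lambda\ge1/10$.

*Example 2.* With the same $\psi$ and $\phi(x)=(x_ix_j/d)_{i\le j}$, all weights of (1) are unknown in a neighborhood of a given point.

### 2.1 Deficiency

An estimator receives $a$ and independent examples $x^{(1)},\dots,x^{(n)}$ from $\bar q_{\theta_0}$. It may be randomized, and it returns $\hat\theta\in\Theta$. Its risk is $R=\mathbb E|\hat\theta-\theta_0|^2$, where $\theta_0$ is uniform on $\Theta$. The least possible risk $R^*$ is attained by the mean $\theta^B$ of the posterior

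$$\pi(\theta)\propto\exp\Big(\theta^T\sum_i\phi(x^{(i)})\Big)Z_\theta^{-n},$$

and every estimator satisfies

$$R-R^*=\mathbb E|\hat\theta-\theta^B|^2.\tag{3}$$

We define the deficiency by

$$\Delta=n\,(R/R^*-1).\tag{4}$$

The *efficiency* is $R^*/R=n/(n+\Delta)$. Since $R^*$ scales as $1/n$, the quantity (4) is a Bayes version of the count of lost observations in [13].

We use the Brascamp–Lieb inequality, and the combination of the logarithmic Sobolev and transport inequalities. Below, $W_2$ is the quadratic Wasserstein distance.

**Proposition 1 ([3]).** *Let $\pi\propto e^{-V}$ on $\Theta$, with $\nabla^2V\succeq\kappa\,\mathrm{Id}$ and $\kappa>0$. Then $\mathrm{Cov}(\pi)\preceq\kappa^{-1}\mathrm{Id}$, and every smooth positive density $\hat\pi$ on $\Theta$ satisfies*

$$W_2(\hat\pi,\pi)\le\kappa^{-1}\|\nabla\log(\hat\pi/\pi)\|_{L^2(\hat\pi)}.$$

For $n\ge k$ we have

$$\frac1{40n}\le R^*\le\frac k{\lambda n}.\tag{5}$$

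The upper bound is Proposition 1 with $\kappa=n\lambda$. For the lower bound, put $h=n^{-1/2}$. The laws of the data at $\theta$ and $\theta+he_1$ have KL-divergence at most $1/2$, hence total variation distance at most $1/2$. The two mean squared errors therefore sum to at least $h^2/4$. Now integrate over $\{\theta\in\Theta:\theta_1\le-h/2\}$. This set has prior mass at least $1/5$, because the density of $\theta_1$ is at most $\sqrt{(k+1)/(2\pi)}$.

### 2.2 Empirical Localization

The estimators in [24,26] evaluate $q_\theta$ only at observed points. We use a wider form of localization. For a data-dependent function $\chi:\mathcal X\to[0,1]$, the localized model is

$$\chi(x)q_\theta(x)/\langle\chi q_\theta\rangle.\tag{6}$$

We want the denominator to be computable and the missing mass $\langle(1-\chi)\bar q_{\theta_0}\rangle$ to be small. The indicator of the observed points has the first property, but it can need exponentially many examples to have the second.

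### 2.3 Tools from Complexity Theory

The class $\Sigma_2^p$ consists of the languages defined by $\exists\forall$ quantifiers over polynomially long strings, followed by a polynomial-time predicate. Average-case easiness means the following.

**Hypothesis H.** *Every language in $\Sigma_2^p$ has a polynomial-time algorithm that never answers wrongly and that declines to answer on at most a quarter of the strings of each length.*

This follows from $\mathsf{Dist}\Sigma_2^p\subseteq\mathsf{AvgP}$, which is studied in [5]. It is a strong hypothesis, since it excludes one-way functions, but it is not known to imply $\mathsf{NP}\subseteq\mathsf{P/poly}$. We use it only for the upper bound.

**Proposition 2 ([22,23]).** *Let $B$ be the set accepted by a given Boolean circuit.*

1. *There is a $\Sigma_2^p$ predicate of the circuit and an integer $j$ that is true if $|B|\le2^j$ and false if $|B|>2^{j+1}$.*
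2. *With an NP oracle, $|B|$ can be approximated within a factor $1+\delta$, with failure probability $\delta$, in time polynomial in the circuit size and $1/\delta$.*

**Proposition 3 ([7]).** *There is a randomized algorithm that, given $\eta>0$ and access to $h:\mathbb F_2^L\to\{\pm1\}$, runs in time $\mathrm{poly}(L/\eta)$ and returns one vector. Every $x$ with $\mathbb E_g[h(g)(-1)^{g\cdot x}]\ge\eta$ is returned with probability at least $1/\mathrm{poly}(L/\eta)$.*

**Proposition 4 ([28]).** *If circuits with exactly one satisfying assignment can be distinguished from unsatisfiable circuits in randomized polynomial time with bounded error, then $\mathsf{NP}=\mathsf{RP}$. If they can be distinguished by polynomial-size circuits, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

## 3 Proposed Estimator

In this section and the next we assume Hypothesis H, fix a class, and take $L$ large. Turning an errorless algorithm into a decoder for random linear hashes is a technique of Hirahara [11]; see [12] for related applications to learning. We apply it to a list of examples, so that the description of the model is paid for only once.

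### 3.1 A Test for Hashed Examples

Put $b=\lceil\log_2L\rceil$ and $m=\lceil(2L+5)/b\rceil$. Pad points of $\mathcal X$ with zeros to regard them as vectors in $\mathbb F_2^L$. Given an integer $s$, which serves as a rough guess of $\log_2Z_0$, define

$$r(x)=s-\lfloor\psi(x)\rfloor .$$

Call $x\in\mathcal X$ *admissible* if $1\le r(x)\le2L$.

A *block* is a list of $2L$ rows $(g_t,\beta_t)\in\mathbb F_2^L\times\mathbb F_2$. An admissible $x$ *fits* the block if $g_t\cdot x=\beta_t$ for all $t\le r(x)$. An *$x$-block* is a block chosen uniformly among those that $x$ fits.

An admissible $x$ fits a uniform block with probability $2^{-r(x)}$. The probability that some point fits it is therefore at most

$$K(a,s)=\sum_{x\text{ admissible}}2^{-r(x)}.$$

The integer $2^{2L}K(a,s)$ counts pairs consisting of an admissible $x$ and a string of length $2L$ that begins with $r(x)$ zeros. By Proposition 2, there is a $\Sigma_2^p$ predicate $\mathrm{Small}(a,s)$ that is true when $K(a,s)\le2^{-b-1}$ and false when $K(a,s)>2^{-b}$.

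Read the beginning of a string of length $L^4$ as $m$ blocks. Put the string in the language $S$ if there exist $a\in\{0,1\}^L$ and $|s|\le2^{L+1}$ such that $\mathrm{Small}(a,s)$ holds and each of the $m$ blocks is fitted by some point admissible for $(a,s)$. Then $S\in\Sigma_2^p$. By a union bound, its density is at most $2^{2L+3}2^{-bm}\le1/4$.

Apply Hypothesis H to $S$. Let $D=0$ when the algorithm answers "no", and $D=1$ otherwise. Then

$$D=1\text{ on }S,\qquad\Pr(D=1)\le1/2\text{ on a uniform string}.\tag{7}$$

### 3.2 Localization Around a List

Fix $a$ and $s$. Let $z=(z_1,\dots,z_j)$ be a list of $j\le m$ admissible points. Define $f(z)$ as the probability that $D=1$ when block $i$ is an independent $z_i$-block for each $i\le j$ and all other bits are uniform.

For $j<m$, the list defines a randomized *decoder*. On input a block $B$, the decoder chooses $t\in\{1,\dots,2L\}$ and a bit $\beta$ uniformly, and forms a string as follows.

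- The first $j$ blocks are drawn as in the definition of $f(z)$.
- The first $t-1$ rows of block $j+1$ are copied from $B$, and row $t$ is $(g,\beta)$ with $g$ left variable.
- All remaining bits are drawn uniformly.

With these choices fixed, $h(g)=(-1)^\beta(2D-1)$ is a function of $g$. The decoder applies Proposition 3 to it with $\eta=1/(4mL)$.

For admissible $x$, let $\rho(x)$ be the probability that the decoder returns $x$ on an $x$-block. Set $\rho(x)=0$ otherwise. We say that $x$ *passes the test* if it is admissible and is returned in at least one of $N$ independent trials on fresh $x$-blocks. Our localizing function is the probability of passing,

$$\chi(x)=1-(1-\rho(x))^N.\tag{8}$$

**Lemma 1.** *For a suitable polynomial $N=N(L)$, the following hold.*

1. *If $x$ is admissible and $f(z,x)-f(z)\ge1/(2m)$, then $\chi(x)\ge1-e^{-L}$.*
2. *There is a polynomial-time procedure that returns each $x$ with probability $2^{-r(x)}\chi(x)/N$ and otherwise returns nothing.*

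*Proof.* (1) Let $p_t$ be defined as $f(z)$, except that the first $t$ rows of block $j+1$ are conditioned to satisfy $g_i\cdot x=\beta_i$. Then $p_0=f(z)$ and $p_{r(x)}=f(z,x)$. Suppose that $B$ is an $x$-block and the decoder chooses $t\le r(x)$. Averaging over $\beta$ gives

$$\mathbb E\big[h(g)(-1)^{g\cdot x}\big]=2(p_t-p_{t-1}).$$

These quantities sum to at least $1/m$, so one of them is at least $2\eta$. For that $t$, the correlation $\mathbb E_g[h(g)(-1)^{g\cdot x}]$ is at least $\eta$ with probability at least $\eta$. Proposition 3 gives $\rho(x)\ge1/P(L)$ for a polynomial $P$. Take $N=LP(L)$.

(2) Run the decoder on a uniform block, and keep its output only if that output is admissible and fits the block. This keeps $x$ with probability $2^{-r(x)}\rho(x)$. Next choose $i$ uniformly from $\{0,\dots,N-1\}$, run $i$ trials on fresh $x$-blocks, and discard $x$ if any trial returns it. The final probability is

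$$2^{-r(x)}\rho(x)\,\frac1N\sum_{i<N}(1-\rho(x))^i=\frac{2^{-r(x)}\chi(x)}N.\qquad\square$$

### 3.3 The Estimator

Let $T=\lfloor n/(2m)\rfloor$. The first step follows the usual conversion from a mistake bound to a sample bound [1]. The second corrects for the missing mass, in the spirit of [8].

**Step 1.** A *scan* with guess $s$ starts with the empty list and reads $x^{(1)},x^{(2)},\dots$ in order. Each example is tested against the current list and is appended if it fails. The scan succeeds as soon as $T$ consecutive examples pass. It aborts if an example is inadmissible or the list reaches length $m$. It therefore reads at most $mT\le n/2$ examples.

Run scans for $s=\lfloor\psi(x^{(1)})\rfloor+1,\dots,\lfloor\psi(x^{(1)})\rfloor+2L$ in increasing order. Keep $s$ and $\chi$ from the first successful scan. If there is none, return $0$.

**Step 2.** Test the last $\lceil n/2\rceil$ examples, and let $\xi_i$ be the indicator of failure. Let $\hat u,\hat v,\hat\mu$ be the averages of $\xi_i$, $\xi_i\phi(x^{(i)})$ and $\phi(x^{(i)})$ over these examples. Put

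$$\hat\omega=\frac{\hat v-\hat u\hat\mu}{\max(1-\hat u,\,1/2)}.$$

**Step 3.** Return a Monte Carlo approximation, specified in the proof of Theorem 1, to the mean of

$$\hat\pi(\theta)\propto\exp\Big(\theta^T\Big\{\sum_{i=1}^n\phi(x^{(i)})-n\hat\omega\Big\}\Big)\langle\chi q_\theta\rangle^{-n},\qquad\theta\in\Theta.\tag{9}$$

All $n$ examples enter (9), including those used to construct $\chi$.

## 4 Statistical Property

We first bound the missing mass and then the deficiency. Throughout this section $CL\le n\le L^\gamma$ for a fixed $\gamma$, and constants may depend on $\gamma$. Put

$$\epsilon=\frac{4\log n}{T}.$$

Since $m=O(L/\log L)$, we have $\epsilon=O(L/n)$.

**Lemma 2.** *For every $\theta_0$, with probability $1-O(n^{-2})$, Step 1 succeeds and*

$$2^s\le8LZ_0,\qquad\langle(1-\chi)\bar q_{\theta_0}\rangle\le\epsilon.\tag{10}$$

*Proof.* Let $s^*=\lceil\log_2Z_0\rceil+b+1$. Then $|s^*|\le2^{L+1}$ and $2^{s^*}\le8LZ_0$. Moreover $K(a,s^*)\le2^{-s^*}Z_0\le2^{-b-1}$, so $\mathrm{Small}(a,s^*)$ holds.

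For this guess $r(x)\ge1$ everywhere, and an inadmissible point has $2^{\psi(x)}\le2^{s^*-2L}$. The inadmissible points thus have total probability at most $8e^4L2^{-L}$. Except with exponentially small probability, all examples are admissible for $s^*$. In that case $s^*$ is one of the guesses, and all earlier guesses lie in $(s^*-2L,s^*]$.

For the analysis, run a scan for every guess in this deterministic interval. Consider the one with guess $s^*$. By Lemma 1, except with probability $ne^{-L}$, each appended point increases $f$ by less than $1/(2m)$. By (7), $f(\emptyset)\le1/2$, so a list of length $m$ built in this way would have $f<1$. But every list of $m$ admissible points produces only strings in $S$, and so has $f=1$. The scan therefore succeeds, and Step 1 keeps some $s\le s^*$.

There are at most $2Lm\le n^2$ pairs consisting of a guess in the interval and a list length. When a list is formed, the later examples are independent of it. If its missing mass exceeds $\epsilon$, it passes the next $T$ tests with probability at most $e^{-\epsilon T}=n^{-4}$. A union bound completes the proof. $\square$

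**Theorem 1.** *Assume Hypothesis H. For every class and every $\gamma$ there is a constant $C$ such that the proposed estimator runs in polynomial time and satisfies*

$$\Delta\le CL/\lambda^2$$

*on every model of the class, whenever $CL/\lambda\le n\le L^\gamma$.*

*Proof.* Failure of (10) contributes $O(n^{-2})$ to (3), so we work on the event (10). Define

$$u(\theta)=\langle(1-\chi)\bar q_\theta\rangle,\qquad v(\theta)=\langle(1-\chi)\bar q_\theta\phi\rangle,\qquad\omega=\frac{v-u\mu}{1-u}.$$

Differentiation gives

$$\nabla\log\langle\chi q_\theta\rangle=\frac{\mu-v}{1-u}=\mu-\omega.\tag{11}$$

Throughout $\Theta$ we have $|v|\le u\le e^4\epsilon\le1/2$. The derivatives of $u$ and $v$ have norm at most $2u$, and that of $\mu$ has norm at most $1$. Hence $\omega$ is $C\epsilon$-Lipschitz.

Given $\theta_0$, the examples in Step 2 are independent of Step 1. The errors $\hat u-u(\theta_0)$ and $\hat v-v(\theta_0)$ have mean square $O(\epsilon/n)$, and $u(\theta_0)(\hat\mu-\mu(\theta_0))$ has mean square $O(\epsilon^2/n)$. The error of $\hat\omega$ is at most a constant times the sum of these three errors. Conditionally on Step 1, therefore,

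$$\mathbb E|\hat\omega-\omega(\theta_0)|^2\le C\epsilon/n.\tag{12}$$

We now compare (9) with the true posterior. By (11), $\nabla\log(\hat\pi/\pi)=n(\omega-\hat\omega)$. Write $W=W_2(\hat\pi,\pi)$ and $U^2=\int|\theta-\theta_0|^2\,d\pi$, so that $\mathbb EU^2=2R^*$. Proposition 1 and the triangle inequality give

$$W\le\lambda^{-1}\|\omega-\hat\omega\|_{L^2(\hat\pi)}\le\lambda^{-1}\big\{|\hat\omega-\omega(\theta_0)|+C\epsilon(W+U)\big\}.$$

The lower bound on $n$ makes $C\epsilon/\lambda\le1/2$, so the term in $W$ can be absorbed on the left. Using (12), we obtain

$$\mathbb E\big[W^2;\ (10)\text{ holds}\big]\le C\lambda^{-2}\big(\epsilon/n+\epsilon^2R^*\big).\tag{13}$$

The means of $\hat\pi$ and $\pi$ differ by at most $W$.

It remains to compute the mean of $\hat\pi$. Run the procedure of Lemma 1(2). Record the function $2^{\psi(x)-\lfloor\psi(x)\rfloor}e^{\theta^T\phi(x)}$ if it returns $x$, and record zero otherwise. This function of $\theta$ is bounded by $2e$ and is $2e$-Lipschitz. By (10), its expectation satisfies

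$$2^{-s}\langle\chi q_\theta\rangle/N\ge c/(LN).$$

Apply Hoeffding's inequality on a net of $\Theta$. The average of polynomially many such functions then has relative error at most $n^{-2}$ throughout $\Theta$, with probability $1-O(n^{-2})$. If the average is zero, we return $0$.

Substituting this average into (9) changes the density by a factor $1+O(1/n)$. The resulting density on the unit ball is log-concave, with an $O(n)$-Lipschitz logarithm. Such a density can be sampled within total variation distance $1/n$ in polynomial time [17]. We return the average of $n^2$ independent draws, which adds a mean squared error of $O(n^{-2})$.

Combining this with (3), (5) and (13) gives $R/R^*-1\le C\epsilon/\lambda^2$. Since $\epsilon=O(L/n)$, the theorem follows. $\square$

For regular Boltzmann machines the bound is $O(d^2\log d)$. In Example 2 it is polynomial in $d$ whenever $1/\lambda$ is. Neither case needs a mixing condition.

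## 5 Lower Bounds

We now drop Hypothesis H. Let $n=n(d)\ge d$ be polynomially bounded. For an estimator, let $\Delta(d)$ be its largest deficiency over regular Boltzmann machines with $d$ units. A *polynomial-size* estimator is a family of randomized circuits of polynomial size, so every polynomial-time estimator is one.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, the following are equivalent.*

1. $\mathsf{NP}\subseteq\mathsf{P/poly}$.
2. *Some polynomial-size estimator has $\Delta(d)\to0$.*
3. *Some polynomial-size estimator has $\Delta(d)\le d^{2-\varepsilon}$ for all large $d$.*

**Theorem 3.** *Suppose that $n(d)$ is computable in time polynomial in $d$. Some randomized polynomial-time estimator has $\Delta(d)\to0$ if and only if $\mathsf{NP}=\mathsf{RP}$.*

For Theorem 2 we store nearly $d^2$ circuits in the weights, with one state for each satisfiable circuit. An observed state reveals that its circuit is satisfiable. We show that the remaining circuits are useless to a polynomial-size estimator. It can then do no better than one that, as in empirical localization, sees only the observed states.

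### 5.1 Boltzmann Machines with Hidden States

**Lemma 3.** *There is an absolute constant $c_0$ with the following property. Let $\Gamma_1,\dots,\Gamma_M$, with $M=\nu^2$, be circuits encoded by $\ell$ bits, each with at most one satisfying assignment. Let $d\ge\nu\ell^{c_0}$, with $\ell$ large. Let $\alpha\in\{0,1\}$, and let $w\in[2^{-d},1]$ be a power of two. One can construct in polynomial time a model of Example 1 whose unnormalized weights are, up to a common factor:*

- *$1$ at a state $o_-$;*
- *$e^\theta$ at a state $o_+$, if $\alpha=1$;*
- *$we^\theta$ at one state $o_i$ for each satisfiable $\Gamma_i$;*
- *at most $e2^{-d}$ in total at all other states.*

*Among the listed states, $x_1=0$ only at $o_-$. The states $o_\pm$ are efficiently computable and do not depend on the circuits. The state $o_i$ depends on the circuits only through $\Gamma_i$.*

*Proof.* Index the circuits by pairs $(i,j)\in\{1,\dots,\nu\}^2$. Besides $x_1$, introduce binary units $z_0,z_1,u_i,v_j,y_{jt0},y_{jt1},\gamma_t$, where $t\le\ell$. Use the penalties

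$$(x_1-z_0-z_1)^2,\quad(1-\alpha)z_0,\quad\Big(z_1-\sum_iu_i\Big)^2,\quad\Big(z_1-\sum_jv_j\Big)^2,$$

$$(v_j-y_{jt0}-y_{jt1})^2,\quad\Big(\gamma_t-\sum_jy_{jt1}\Big)^2.$$

Also use the penalty $u_iy_{jt\beta}$ whenever $\beta$ differs from bit $t$ of $\Gamma_{ij}$. If all these penalties vanish and $z_1=1$, exactly one pair $(i,j)$ is selected and $(\gamma_t)$ is the code of $\Gamma_{ij}$. If they vanish and $z_1=0$, the units $u,v,y,\gamma$ are all zero.

Add $\ell$ units for an assignment, and add a fixed checking circuit of size $\mathrm{poly}(\ell)$. When $z_1=1$, it accepts exactly the zero-padded satisfying assignments of the circuit coded by $(\gamma_t)$. When $z_1=0$, it accepts only the zero assignment. Give each gate a unit and the standard penalty: $(p+p'-1)^2$ for $p'=\neg p$, and $pp'-2pp''-2p'p''+3p''$ for $p''=p\wedge p'$. Use linear penalties to force the output to $1$ and unused units to $0$.

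This needs $O(\nu\ell)+\mathrm{poly}(\ell)$ units. The total penalty $\Pi$ is a nonnegative quadratic polynomial with integer coefficients of size $O(d)$, and its zeros are exactly the listed states. Take $\psi=-2d\,\Pi+z_1\log_2w$. Every other state then has weight at most $e2^{-2d}$. Dropping the constant term of $\psi$ gives a model of Example 1. $\square$

Ignoring the negligible states gives the *ideal experiment*. There is a set $A\subseteq\{1,\dots,M\}$, the parameter $\theta$ is uniform on $[-1,1]$, and we observe $n$ independent *labels* from $\{-,+\}\cup A$. Their weights are $1$, $\alpha e^\theta$ and $we^\theta$, respectively. Put

$$\Lambda=\log(\alpha+w|A|),\qquad\sigma(t)=\frac1{1+e^{-t}}.$$

A label differs from $-$ with probability $\sigma(\theta+\Lambda)$. Let $n_1$ count such labels. When $A$ is known, the Bayes estimator is the mean $F(n_1,\Lambda)$ of the density proportional to

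$$e^{n_1\theta}(1+e^{\theta+\Lambda})^{-n},\qquad\theta\in[-1,1].\tag{14}$$

Denote its risk by $R_A^*$. Passing between the machine and the ideal experiment changes every risk by $O(n2^{-d})$. Since $\sigma'(2)>0.104$, the machine is regular if $|\Lambda|\le1$ and $d$ is large.

### 5.2 Estimators That See Only the Observed States

**Lemma 4.** *If $|\sigma^{-1}(n_1/n)|\le1/2$ and $0\le\Lambda\le1/4$, then $\partial F/\partial\Lambda\le-c$.*

*Proof.* With moments taken under (14),

$$\frac{\partial F}{\partial\Lambda}=-n\,\mathrm{Cov}\big(\theta,\sigma(\theta+\Lambda)\big)\le-\frac n{10}\mathrm{Var}(\theta).$$

The mode of (14) lies in $[-3/4,1/2]$, and the second derivative of its logarithm is at least $-n/4$. The normalized density is therefore at most $C\sqrt n$, so its variance is at least $c/n$. $\square$

Call an estimator *blind* if it is a randomized function of the labels alone. We do not restrict its running time.

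**Lemma 5.** *Let $M$ be a large power of four and let $n\ge\sqrt M$. There are $\alpha$, a power of two $w\in[1/(8\max(n,M)),1]$, and a distribution of $A$ such that $\Pr(|\Lambda|>1)\le e^{-cM}$ and every blind estimator has average risk at least*

$$\mathbb ER_A^*+cM/n^2.$$

*Proof.* We distinguish two cases, using a large constant $C_1$ that is fixed in the second.

*Case 1: $M\le C_1n$.* Put $M'=\min(M,n)$. Take $\alpha=1$ and $w\in(1/(8n),1/(4n)]$, and let $A$ be a uniformly random subset of $\{1,\dots,M'\}$. Then $0\le\Lambda\le1/4$.

Let $Z=1+e^\theta(1+w|A|)$. Given $\theta$ and $A$, draw an auxiliary variable $\tau$, independently of the labels, from the gamma distribution with shape $n$ and rate $Z$. Its density cancels the factor $Z^{-n}$ in the likelihood and leaves $e^{-\tau Z}$. Consequently, given $\theta$, $\tau$ and the labels, the unobserved indices in $\{1,\dots,M'\}$ belong to $A$ independently, each with odds $\exp(-\tau we^\theta)$.

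Consider the event that $|\sigma^{-1}(n_1/n)|\le1/2$, that $\tau\le2n$, and that at least $M'/2$ of these indices are unobserved. Given $|\theta|\le1/8$, the first two conditions hold with probability tending to one. Each index is observed with probability at most $nw\le1/4$, so the third holds with probability at least $1/2$. The event therefore has probability at least $c$.

On this event the odds lie in $[e^{-e/2},1]$. Adding one index to $A$ increases $\Lambda$ by at least $w/2$, so by Lemma 4 it decreases $F$ by at least $c/n$. For a function of independent bits, the variance is at least the sum of the variances of its conditional expectations given each bit. Thus

$$\mathrm{Var}(F\mid\theta,\tau,\text{labels})\ge cM'/n^2.$$

A blind estimator is conditionally independent of $A$ given these variables. Hence $\mathbb E(\hat\theta-F)^2\ge cM'/n^2$, and (3) proves the claim.

*Case 2: $M>C_1n$.* Take $\alpha=0$ and $w=2/M$. Put $h=c_1\sqrt M/n\le c_1$, where $c_1$ is a small constant. Choose $p$ uniformly from $\{1/2,1/2+h\}$, and include each index in $A$ independently with probability $p$. Since $\Lambda=\log(2|A|/M)$, Hoeffding's inequality bounds $\Pr(|\Lambda|>1)$ as required.

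We show that $p$ cannot be identified even from more informative data. Put $\zeta=2n/M\le1$. Reveal $\theta+\Lambda$ and independent counts $N_i$, where $N_i$ is Poisson with mean $\zeta/p$ for $i\in A$ and is zero otherwise. The total count has mean $2n$ and variance $O(n)$. Listing the indices with these multiplicities in random order gives independent uniform elements of $A$. The labels can therefore be simulated from the revealed data, except with probability $O(1/n)$.

Given $p$, the counts are independent, with

$$\Pr(N_i=0)=1-p+pe^{-\zeta/p},\qquad\Pr(N_i=j)=pe^{-\zeta/p}\frac{(\zeta/p)^j}{j!}\quad(j\ge1).$$

For $p\in[1/2,3/4]$, the first probability is at least $1/4$ and has derivative $O(\zeta^2)$ in $p$. The score at $j\ge1$ is $(1-j)/p+\zeta/p^2$. Each count thus has Fisher information $O(\zeta^2)$ about $p$. The Hellinger distance between the two laws of the count vector is then $O(h\zeta\sqrt M)=O(c_1)$.

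Given $A$ and the counts, the law of $\theta+\Lambda$ is within total variation distance $\min(1,|\Lambda|/2)$ of the uniform law on $[-1,1]$. This distance has mean $O(c_1+M^{-1/2})$. For small $c_1$, the two laws of the revealed data are therefore at total variation distance at most $1/4$. Every test of $p$ errs with probability at least $3/8$.

The two values of $\log(2p)$ differ by at least $h$. Also $h\sqrt M\ge c_1C_1$, so for large $C_1$ Chebyshev's inequality gives $|\Lambda-\log(2p)|<h/4$ with probability at least $0.9$. If in addition $|\hat\theta-\theta|<h/4$, then $(\theta+\Lambda)-\hat\theta$ identifies $p$. It follows that

$$\Pr(|\hat\theta-\theta|\ge h/4)\ge3/8-0.1-O(1/n)\ge1/4.$$

The risk is thus at least $c_1^2M/(64n^2)$. On the other hand, (5) gives $\mathbb ER_A^*\le11/n\le11M/(C_1n^2)$. Taking $C_1$ large finishes the proof. $\square$

### 5.3 Proofs of the Theorems

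The next lemma is a standard minimax argument of the kind used in [15].

**Lemma 6.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For every $J$ there are infinitely many $\ell$ with the following property. There are distributions $\mathcal Y$ on uniquely satisfiable $\ell$-bit circuits and $\mathcal N$ on unsatisfiable ones such that every Boolean circuit $Q$ of size $\ell^J$ satisfies*

$$\mathbb E_{\mathcal Y}Q-\mathbb E_{\mathcal N}Q\le\ell^{-J}.$$

*Proof.* Otherwise, for some $J$ and all large $\ell$, the minimax theorem gives a random $Q$ of size $\ell^J$ with $\mathbb EQ(\Gamma)-\mathbb EQ(\Gamma')\ge\ell^{-J}$ for every uniquely satisfiable $\Gamma$ and unsatisfiable $\Gamma'$. By Hoeffding's inequality, some average of $O(\ell^{2J+1})$ such circuits is within $\ell^{-J}/3$ of $\mathbb EQ$ on all $2^\ell$ inputs. Thresholding this average separates the two kinds of input, contrary to Proposition 4. $\square$

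*Proof of Theorem 2.* We first show that (1) implies (2). For any model of Example 1, the posterior has the form (14), with $n_1=\sum_i\phi(x^{(i)})$ and

$$\Lambda=\log\frac{\langle x_12^\psi\rangle}{\langle(1-x_1)2^\psi\rangle}.$$

After multiplication by a common power of two, both sums are cardinalities of sets accepted by polynomial-size circuits. By Proposition 2, an NP oracle gives $\Lambda$ within $n^{-3}$, with failure probability $O(n^{-4})$. This error changes the posterior density by a factor $1+O(n^{-2})$. Numerical integration then gives $\theta^B$ with mean squared error $O(n^{-4})$, so $\Delta(d)=O(n^{-2})$ by (3) and (5). Under (1), the oracle can be replaced by polynomial-size circuits.

Clearly (2) implies (3). Now suppose that (3) holds and (1) fails. Put $d=\ell^{\lceil4c_0/\varepsilon\rceil}$, let $\nu$ be the largest power of two not exceeding $d^{1-\varepsilon/4}$, and put $M=\nu^2$. Then Lemmas 3 and 5 apply, and $M\ge d^{2-\varepsilon/2}/4$. Take a large $\ell$ from Lemma 6, with $J$ specified below.

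Draw $A$ as in Lemma 5. Independently for each $i$, draw $\Gamma_i$ from $\mathcal Y$ if $i\in A$ and from $\mathcal N$ otherwise. Build the machine of Lemma 3. By assumption (3) and the bound (5), the average risk of the estimator on ideal data is at most

$$\mathbb ER_A^*+10d^{2-\varepsilon}/n^2+o(n^{-2}).\tag{15}$$

Define a blind estimator as follows. Given the labels, draw $\Gamma_i$ from $\mathcal Y$ for each observed index and from $\mathcal N$ for every other index. Build the machine, convert the labels into states, and run the given estimator. This conversion need not be efficient.

To compare the two procedures, condition on $A$, $\theta$, the labels and the circuits of the observed indices. By Lemma 3, this fixes the data. The procedures differ only in the distributions of the $\Gamma_i$ for unobserved $i\in A$. Change these from $\mathcal Y$ to $\mathcal N$ one at a time.

In one such step, also fix all other circuits and the random bits of the estimator. Up to error $O(2^{-d})$, the value $1-(\hat\theta-\theta)^2/4\in[0,1]$ is then computed from $\Gamma_i$ by a circuit of size $\mathrm{poly}(d)$. The data and a rounded $\theta$ are hardwired into this circuit, and its size does not depend on $J$. Comparing its value with a uniform random threshold expresses it as an average of Boolean circuits. For large $J$, Lemma 6 shows that the step increases the risk by at most $4\ell^{-J}+O(2^{-d})$.

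Choose $J$ so large that also $\ell^J\ge Mn^3$. After at most $M$ steps, we find that the blind estimator satisfies (15) as well. Lemma 5 then gives $cM\le10d^{2-\varepsilon}+o(1)$, which is false for large $d$. $\square$

*Proof of Theorem 3.* If $\mathsf{NP}=\mathsf{RP}$, the oracle in the first part of the preceding proof can be simulated in randomized polynomial time.

Conversely, suppose a polynomial-time estimator has $\Delta(d)\to0$. Given a circuit with at most one satisfying assignment, apply Lemma 3 with $M=1$, $\alpha=1$ and $w\in(1/(8n),1/(4n)]$. The true value of $\Lambda$ is $0$ if the circuit is unsatisfiable and $\log(1+w)$ otherwise.

Draw $\theta$ uniformly and generate ideal data as if $A$ were empty. This is efficient, since only $o_-$ and $o_+$ occur. In either case, the density of the simulated experiment relative to the true ideal experiment is at most $(1+w)^n\le2$. By (3) and (5), the estimator applied to the simulated data satisfies

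$$\mathbb E\big(\hat\theta-F(n_1,\Lambda)\big)^2\le20\Delta(d)/n^2+O(n2^{-d})=o(n^{-2}).$$

The event $|\sigma^{-1}(n_1/n)|\le1/2$ has probability bounded away from zero, so we may condition on it by repeating the draw. On this event, Lemma 4 shows that $F(n_1,0)$ and $F(n_1,\log(1+w))$ differ by at least $c/n$. Compute both by numerical integration and choose the one closer to $\hat\theta$. This decides satisfiability with error probability $o(1)$, and Proposition 4 gives $\mathsf{NP}=\mathsf{RP}$. $\square$

**Corollary 1.** *Consider regular Boltzmann machines with $n=\lceil d^\gamma\rceil$, where $\gamma\ge1$.*

1. *If $\gamma<2$ and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, the worst-case efficiency of every polynomial-size estimator has limit inferior $0$.*
2. *If $\gamma>2$ and Hypothesis H holds, the worst-case efficiency of the proposed estimator tends to $1$.*
3. *If $\gamma>2$ and both assumptions hold, the infimum of the exponents $t$ for which $\Delta(d)=O(d^t)$ is attainable in polynomial time is exactly $2$.*

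*Proof.* The efficiency is $n/(n+\Delta)$. For (1), apply Theorem 2 with $\varepsilon<2-\gamma$. For (2), apply Theorem 1 with $L=O(d^2\log d)$. The two theorems together give (3). $\square$

The obstruction in (1) is computational. By strong concavity of the log-likelihood, the MLE over $\Theta$ has risk at most $1/(\lambda^2n)$ on all these machines, so its efficiency stays bounded away from zero.

## 6 Conclusion

We measured the cost of avoiding the normalization constant in observations. For Boltzmann machines, losing none is equivalent to $\mathsf{NP}=\mathsf{RP}$, and losing at most $d^{2-\varepsilon}$ with polynomial-size circuits is equivalent to $\mathsf{NP}\subseteq\mathsf{P/poly}$. Under average-case easiness of $\Sigma_2^p$, localizing the model around a short list of examples matches this exponent. The loss is then governed by the description length of the model rather than the size of its sample space.

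The upper bound is a reduction and is not intended as a practical algorithm. The lower bounds use polynomially large weights, and we have not determined the corresponding exponent for bounded weights. We also do not know whether $\Sigma_2^p$ can be replaced by NP in Hypothesis H.
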